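# Exact Newton directions from a decomposition procedure with one step length per subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conejo, Nogales and Prieto decompose the KKT system of a structured nonlinear program into $N$ subproblem systems. Their iteration converges locally under a spectral radius condition, and is otherwise corrected by GMRES. We ask what can be achieved with no correction, if each subproblem has its own real step length. We show that whenever the KKT matrix and the subproblem matrices are nonsingular, some finite sequence of step lengths produces the exact Newton direction. If there are $m$ complicating constraints and the Hessian of the Lagrangian is block diagonal, $3N+3N(N-1)m^2$ subproblem solves suffice, whatever the size and conditioning of the problem. For $N=2$ this improves to $2m+3$, and $2m-1$ may be needed. If the second derivatives are Lipschitz continuous, repeating the sequence that corresponds to the solution gives local convergence, quadratic over each cycle. These are existence results: the step lengths depend on the problem, and may be large or negative.

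## 1. Introduction

Many large optimization models consist of subsystems tied together by a few constraints. After inequalities have been treated with slacks and a fixed barrier term, such a model reads

$$
\begin{aligned}
\text{minimize}\quad & f(x_1,\dots,x_N)\\
\text{subject to}\quad & h(x_1,\dots,x_N)=0\\
& c_j(x_j)=0,\qquad j=1,\dots,N,
\end{aligned}\tag{1}
$$

where the $m$ components of $h$ are the *complicating constraints*.

Conejo, Nogales and Prieto [2] proposed a method for (1) that is now known as optimality condition decomposition. Each complicating constraint is assigned to one subsystem. Each subsystem then takes a Newton step in its own variables and multipliers, with all others fixed. This amounts to replacing the KKT matrix $K$ by its block diagonal part $\bar K$. They prove local linear convergence when the spectral radius condition

$$\rho(I-\bar K^{-1}K)<1\tag{2}$$

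holds at the solution. For the remaining problems they correct the direction with GMRES, which stores a Krylov basis and forms inner products across all subsystems. Later decomposition methods of Jacobi type obtain convergence by changing the subproblems, for example through overlap [14] or through penalty and proximal terms [16].

When the method is first motivated in [2, Section 2], every subproblem performs its own line search. The analysis then sets all the resulting $N$ step lengths to one. Our question is how much is lost by doing so: *can these step lengths alone do the work of GMRES?* There are reasons to doubt it. The matrix $\bar K^{-1}K$ can have nonreal eigenvalues on both sides of the imaginary axis, and one real number must serve all the variables of a subproblem.

Step lengths in relaxation methods have a long history. A common step length gives Richardson's iteration, which can terminate with real parameters only when the spectrum is real; for complex parameters see [10]. Convergence results for varying parameters or orderings typically assume positive definiteness or an $H$-matrix property [11, 5]. For blocks of size one, and under conditions on the principal minors, real diagonal scalings give convergence [3] and complex ones can assign the spectrum [4]. For two blocks, alternating relaxation realizes three-term recurrences, and with them the Chebyshev and conjugate gradient methods [6, 13]. Time-varying gains are also known to help in decentralized control [1], where the gains are matrices.

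More recently, Peng and Yin [12] have studied optimal block step sizes for two-block least squares. Shugart and Altschuler [15] have shown that time-varying, unequal and occasionally negative step sizes make gradient descent-ascent converge on convex-concave problems, an effect that they relate to Lie brackets. We know of no earlier termination result for an arbitrary number of blocks, of arbitrary sizes, without definiteness or spectral assumptions.

We prove that the answer to the question is yes whenever $K$ and $\bar K$ are nonsingular. Some finite sequence of real step lengths annihilates every error in the Newton system, and its length is bounded in terms of $N$ and the ranks of the couplings alone. Symmetry is not used. Thus, in exact arithmetic, block relaxation with suitable scalar parameters is a direct method for every real nonsingular matrix with nonsingular diagonal blocks.

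The proof has two parts. The first shows that block Gauss-Jordan elimination can be carried out inside the Lie algebra generated by the subproblem steps. The second converts this into a bounded number of actual steps. It combines an accessibility argument of Krener [9] with the fact that a single step can magnify a small displacement by any factor.

Section 2 defines the iteration and shows that the usual restrictions on step lengths cannot be kept. Section 3 treats two subproblems, and Section 4 contains the main result. Section 5 allows approximate subproblem matrices. Section 6 discusses what remains open.

## 2. A decomposition procedure with separate step lengths

### 2.1. The iteration

Fix a partition $h=(h_1,\dots,h_N)$, in which some parts may be empty. Let

$$L=f-\sum_j\sigma_j^Tc_j-\sum_j\lambda_j^Th_j,$$

and group the unknowns as $y=(y_1,\dots,y_N)$, with $y_j=(x_j,\sigma_j,\lambda_j)$. We write $g=\nabla_yL$ and $K=\nabla^2_{yy}L$, and we let $P_j$ be the coordinate projection onto block $j$. The KKT matrices of the subproblems are the diagonal blocks of $\bar K=\sum_jP_jKP_j$. We study the iteration

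$$y^{k+1}=y^k-\Lambda_k\bar K(y^k)^{-1}g(y^k),\qquad \Lambda_k=\sum_j\alpha_{k,j}P_j,\quad \alpha_{k,j}\in\mathbb R.\tag{3}$$

The simple iteration of [2] corresponds to $\Lambda_k=I$.

Let $y^*$ be a KKT point, and let a star denote evaluation at $y^*$. We use two assumptions on the problem and one condition on the partition.

*A.1* The second derivatives of $f$, $h$ and the $c_j$ are Lipschitz continuous near $x^*$.

*A.2* The matrix $K^*$ is nonsingular.

*C.1* The matrix $\bar K^*$ is nonsingular.

Assumption A.2 follows from the constraint qualification and second-order conditions imposed in [2]. Condition C.1 says that (3) is defined at $y^*$.

The matrix $G=(\bar K^*)^{-1}K^*$ is nonsingular and has identity diagonal blocks. We define its *coupling ranks* by

$$r_j=\operatorname{rank}P_j(I-G).$$

Suppose that $\nabla^2_{xx}L^*$ is block diagonal, as it is when $f$ and $h$ are sums of functions of the individual $x_j$. Let $h_j$ have $m_j$ components. In $K^*-\bar K^*$, the rows of $\sigma_j$ vanish, those of $\lambda_j$ have rank at most $m_j$, and those of $x_j$ have rank at most $m-m_j$. In this case, therefore,

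$$r_j\le m.\tag{4}$$

A *schedule* of length $\ell$ is a sequence $\Lambda_0,\dots,\Lambda_{\ell-1}$, and its *matrix* is

$$T=(I-\Lambda_{\ell-1}G)\cdots(I-\Lambda_0G).$$

The schedule is *terminating* if $T=0$. It is *sequential* if at most one step length is nonzero in each iteration, so that each iteration needs only one subproblem solve.

A terminating schedule can replace the inner iteration of [2]. Freeze $K$, $\bar K$ and $g$ at a point where both matrices are nonsingular, and iterate

$$\Delta^{k+1}=\Delta^k-\Lambda_k\bar K^{-1}(g+K\Delta^k).$$

If the schedule is terminating for $\bar K^{-1}K$, then $\Delta^\ell$ is the Newton direction $-K^{-1}g$, for all $g$ and $\Delta^0$. A schedule can also be used directly in (3).

**Lemma 1.** *Let A.1 and C.1 hold, and let (3) repeat a schedule of length $\ell$ with matrix $T$. If $\|T\|<1$, the iterates converge locally to $y^*$, and there is a constant $c$ such that, for $k=0,\ell,2\ell,\dots$,*

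$$\|y^{k+\ell}-y^*\|\le\|T\|\,\|y^k-y^*\|+c\,\|y^k-y^*\|^2.$$

*Proof.* By A.1 and C.1,

$$\bar K(y)^{-1}g(y)=G(y-y^*)+O(\|y-y^*\|^2).$$

Composing $\ell$ steps gives $y^{k+\ell}-y^*=T(y^k-y^*)+O(\|y^k-y^*\|^2)$. The errors within a cycle are bounded by a fixed multiple of the error at its start. Both claims follow. ∎

### 2.2. Step lengths that do not suffice

The following strictly convex problems satisfy A.1, A.2 and C.1, with $y^*=0$.

*A common step length.* Minimize $\frac12(\xi_1^2+\xi_2^2+\xi_3^2)$ subject to $\xi_1-2\xi_2=0$ and $\xi_2-2\xi_3=0$. Give $(\xi_1,\xi_3)$ and the first constraint to block 1, and the rest to block 2. Unit steps in the two blocks set, respectively,

$$\xi_1=\lambda_1=2\xi_2,\quad \xi_3=-2\lambda_2,\qquad\text{and}\qquad \xi_2=2\xi_3,\quad\lambda_2=2\xi_3+2\lambda_1.$$

Their composition acts on $(\xi_2,\lambda_2)$ with characteristic polynomial $u^2+4u+16$, whose roots are $(1\pm i\sqrt3)^2$. Hence $I-G$ has the eigenvalues $\pm1\pm i\sqrt3$, and $i\sqrt3$ is an eigenvalue of $G$.

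If $\Lambda_k=\alpha_kI$, the product of the error with a corresponding left eigenvector is multiplied by $1-i\sqrt3\,\alpha_k$. This number has modulus at least one. No sequence of common real step lengths gives local convergence.

*Short step lengths.* Minimize $\frac12(x_1^2+x_2^2)$ subject to $h_1=x_1-2x_2=0$ and $h_2=x_2-2x_1=0$. The primal part of (3) is

$$x_1^+=(1-\alpha_1)x_1+2\alpha_1x_2,\qquad x_2^+=(1-\alpha_2)x_2+2\alpha_2x_1.$$

If all step lengths lie in $[0,1]$ and $x^0>0$, then $\min(x_1,x_2)$ never decreases. If the steps are sequential with lengths in $[0,2]$, the quantity

$$(x_1-2x_2)^2-3x_2^2=(x_2-2x_1)^2-3x_1^2$$

never increases, and it is negative at points arbitrarily close to the solution. Local convergence fails in both cases.

## 3. The case of two subproblems

For $N=2$ we can write

$$G=\begin{pmatrix}I&-B\\-C&I\end{pmatrix}.$$

While one block moves, the other retains information from the previous step. This is the mechanism of [6, 13], and the next result adapts it to an arbitrary spectrum.

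**Theorem 1.** *Let $N=2$, let $G$ be nonsingular, and let $\nu$ be the degree of the minimal polynomial of $CB$. There is a sequential terminating schedule of length $2\nu+1$. Every terminating schedule, sequential or not, has length at least $2\nu-1$.*

*Proof.* Consider errors of the form $(B\,b(CB)v,\ a(CB)v)$, where $a(u)$ and $b(u)$ are polynomials with $a(1)=b(1)=1$. A step with lengths $\alpha_1,\alpha_2$ preserves this form, with

$$b^+=(1-\alpha_1)b+\alpha_1a,\qquad a^+=(1-\alpha_2)a+\alpha_2ub.$$

Starting from $a=b=1$, after $\ell$ steps we have $\deg a\le\lceil\ell/2\rceil$ and $\deg b\le\lfloor\ell/2\rfloor$. Termination requires $a(CB)=0$, and so $\ell\ge2\nu-1$.

For the upper bound, note that $\det(I-CB)=\det G\ne0$. The minimal polynomial is thus a scalar multiple of $u^sq(u)$, where $q(0)\ne0$, $q(1)=1$ and $q$ has degree $n=\nu-s$. A unit step in block 1 brings any error to the form $a=b=1$. Then $s$ pairs of unit steps give $a=b=u^s$. If $n=0$ we are done. Otherwise it suffices to find real parameters for which the recurrence

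$$a_k=(1-\alpha_k)a_{k-1}+\alpha_kub_{k-1},\qquad b_k=(1-\beta_k)b_{k-1}+\beta_ka_k,\tag{5}$$

with $a_0=b_0=1$, yields $a_n=q$. The choice $\beta_n=1$ then gives $b_n=q$, and the total length is $1+2s+2n$.

We first allow complex parameters. If every $\beta_k$ equals one, then $a_n=\prod_k(1+\alpha_k(u-1))$. This equals $q$ for $\alpha_k=1/(1-u_k)\notin\{0,1\}$, where the $u_k$ are the roots of $q$. These values form an isolated solution of $n$ polynomial equations in $n$ complex unknowns, and such a solution persists under small perturbations of the equations. Perturbing $\beta_1,\dots,\beta_{n-1}$, we obtain a solution of $a_n=q$ in which no parameter is $0$ or $1$.

For this solution $a_k$ and $b_k$ have degree exactly $k$. If $\hat a_k$ and $\hat b_k$ are their coefficients of $u^k$, then $\alpha_k=\hat a_k/\hat b_{k-1}$ and $\beta_k=\hat b_k/\hat a_k$. Using these formulas, (5) can be run backwards from $(q,b_{n-1})$ with no division by zero.

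The backward procedure is rational, with real coefficients, in the polynomial $b_{n-1}$, which ranges over the affine space $\{\deg b\le n-1,\ b(1)=1\}$. It is defined at one complex point, hence outside a proper algebraic subset, and hence at some real point. It lowers the degrees and preserves the values at $u=1$, so it ends at $a_0=b_0=1$. This gives the required real parameters. ∎

We have $\nu\le\operatorname{rank}(CB)+1\le\min(r_1,r_2)+1$. Under (4), $2m+3$ steps are therefore enough.

Conversely, minimize $\frac12(\|x_1\|^2+\|x_2\|^2)$ subject to $x_1-Dx_2=0$, where $D$ is diagonal with $m$ distinct positive entries, and give all constraints to block 1. Then $CB=-D^2$, and at least $2m-1$ steps are needed.

## 4. An arbitrary number of subproblems

With three mutually coupled blocks, the errors are no longer described by polynomials in one matrix, and a different argument is required.

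Until Theorem 3, $G$ is any real nonsingular matrix of order $d$ with $N$ identity diagonal blocks. Let $\mathcal V_j$ be the range of $P_j$, and let $d_j$ be its dimension. The matrix

$$E_j=P_jG$$

is idempotent, with range $\mathcal V_j$. A step of length $1-t$ in block $j$ multiplies the error by

$$R_j(t)=(I-E_j)+tE_j.$$

These matrices satisfy

$$R_j(t)R_j(t')=R_j(tt'),\qquad R_j(e^\tau)=\exp(\tau E_j).\tag{6}$$

A *word* of length $\ell$ is a product of $\ell$ such matrices, with every $t\ne0$. Its inverse is a word of the same length.

We denote by $\mathcal L$ the Lie algebra generated by $E_1,\dots,E_N$. This is the smallest linear space that contains them and is closed under $[Z,Z']=ZZ'-Z'Z$. We denote by $\mathcal A$ the associative algebra generated by $G,P_1,\dots,P_N$. It contains $I$, $\mathcal L$, all words, and the inverse of each of its nonsingular elements.

### 4.1. Block elimination by commutators

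Our first goal is to show that $P_j\in\mathcal L$. To see why this matters, note that $E_j$ maps the error to the negative of block $j$ of the decomposed direction, while $P_j$ does the same for the Newton direction.

**Lemma 2.** *Let $E,F\in\mathcal L$ be idempotent, and let $Z\in\mathcal L$. Then $\mathcal L$ contains $EZ(I-E)$, $(I-E)ZE$, and $(EFE)^kEF(I-E)$ for all $k\ge0$.*

*Proof.* Write $Z=Z_{11}+Z_{12}+Z_{21}+Z_{22}$, where $Z_{11}=EZE$, $Z_{12}=EZ(I-E)$, and so on. Then

$$[E,Z]=Z_{12}-Z_{21},\qquad[E,[E,Z]]=Z_{12}+Z_{21}.$$

Thus $Z_{12}$, $Z_{21}$ and $Z_{11}+Z_{22}$ belong to $\mathcal L$.

From $F^2=F$ we obtain $F_{12}F_{22}=F_{12}-F_{11}F_{12}$. Consequently,

$$[F_{11}+F_{22},\,F_{11}^kF_{12}]=2F_{11}^{k+1}F_{12}-F_{11}^kF_{12},$$

and the last claim follows by induction on $k$. ∎

**Lemma 3.** *The projections $P_1,\dots,P_N$ belong to $\mathcal L$.*

*Proof.* Call a matrix $Y$ *admissible* if it is nonsingular, has identity diagonal blocks, and satisfies $P_jY\in\mathcal L$ for all $j$. The matrix $G$ is admissible, and we must show that $I$ is. We write $Y_k$ for block row $k$ of $Y$ and $Y_{kp}$ for its blocks.

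Let $Y$ be admissible, let $k\ne p$, and let $\gamma\in\mathbb R$ be such that $M=I-\gamma Y_{kp}Y_{pk}$ is nonsingular. We claim that the row operation

$$Y_k\leftarrow M^{-1}(Y_k-\gamma Y_{kp}Y_p)\tag{7}$$

preserves admissibility. It clearly preserves nonsingularity and the identity diagonal blocks. The new row equals

$$Y_k-\gamma M^{-1}\,(Y_{kp}Y_p-Y_{kp}Y_{pk}Y_k).$$

Put $E=P_kY$ and $F=P_pY$, which are idempotents in $\mathcal L$. The expression in parentheses is block row $k$ of $EF(I-E)$, whose other block rows vanish. Moreover, $M^{-1}$ is a polynomial in $Y_{kp}Y_{pk}$, which is the restriction of $EFE$ to $\mathcal V_k$. The claim now follows from Lemma 2.

A *sweep* $(p,\gamma)$ applies (7) for every $k\ne p$. It is defined for all but finitely many $\gamma$. Consider its effect on the principal submatrix $Y_{JJ}$, for a nonempty set $J$ of blocks.

- If $p\in J$, then $Y_{JJ}$ undergoes invertible row operations.
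- If $p\notin J$, then $Y_{JJ}$ becomes a nonsingular matrix times $Y_{JJ}-\gamma Y_{Jp}Y_{pJ}$. The determinant of the latter is a polynomial in $\gamma$. By the Schur complement formula, its value at $\gamma=1$ is the principal minor of $Y$ on $J\cup\{p\}$.

We first use sweeps to remove singular pivots. Suppose that $Y_{JJ}$ is nonsingular whenever $J\supseteq\{p,\dots,N\}$, as holds for $Y=G$ and $p=1$. By the two observations, for all but finitely many $\gamma$ the sweep $(p,\gamma)$ makes $Y_{JJ}$ nonsingular whenever $J\supseteq\{p+1,\dots,N\}$. After $N$ sweeps we have an admissible matrix whose principal block submatrices are all nonsingular.

For such a matrix the sweep $(p,1)$ is defined, because $I-Y_{kp}Y_{pk}$ is a Schur complement in the submatrix on $\{k,p\}$. By the same observations, it keeps all principal block submatrices nonsingular. It clears the off-diagonal blocks in column $p$, and columns already cleared remain so. The sweeps $(1,1),\dots,(N,1)$ therefore end at $I$. ∎

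**Lemma 4.** *For every $j$, the spaces $(I-E_j)\mathcal AE_j$ and $E_j\mathcal A(I-E_j)$ are contained in $\mathcal L$.*

*Proof.* We first show that $P_i\mathcal AP_j\subseteq\mathcal L$ for all $i\ne j$. By Lemmas 2 and 3, $\mathcal L$ contains

$$H_{ij}=P_iGP_j=(I-P_j)E_iP_j.$$

The space $P_i\mathcal AP_j$ is spanned by the products $H_{ii_1}H_{i_1i_2}\cdots H_{i_sj}$ in which consecutive indices differ. We use induction on the number of factors.

Suppose that some intermediate index $k$ differs from both $i$ and $j$. The product then splits as $ZZ'$, with shorter products $Z\in P_i\mathcal AP_k$ and $Z'\in P_k\mathcal AP_j$. Since $Z'Z=0$, it equals $[Z,Z']$ and lies in $\mathcal L$. Otherwise the indices alternate, and we use

$$2(H_{ij}H_{ji})^sH_{ij}=\big[[H_{ij},H_{ji}],\,(H_{ij}H_{ji})^{s-1}H_{ij}\big].$$

This completes the induction, and proves the lemma with $P_j$ in place of $E_j$.

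Now let $Z=E_j-P_j\in\mathcal L$. We have $Z^2=0$ and $(I-Z)P_j(I+Z)=E_j$. The conjugation

$$A\mapsto(I-Z)A(I+Z)=A-[Z,A]+\tfrac12[Z,[Z,A]]$$

maps each of $\mathcal A$ and $\mathcal L$ onto itself, and the result follows. ∎

### 4.2. Moving a subspace in a bounded number of steps

Membership in $\mathcal L$ does not by itself limit the number of steps. The next lemma supplies a limit that is independent of the entries of $G$. The first part of its proof is Krener's argument [9].

**Lemma 5.** *For every $j$ and every nonsingular $A\in\mathcal A$ there is a word $S$, of length at most $3d_j(d-d_j)+1$, such that $SA\mathcal V_j=\mathcal V_j$.*

*Proof.* Put $E=E_j$ and $\delta=d_j(d-d_j)$. The spaces $\mathcal W=(I-E)\mathcal AE$ and $\mathcal W'=E\mathcal A(I-E)$ have dimension at most $\delta$.

Call $Z\in\mathcal A$ *regular* if $EZE$ is invertible on $\mathcal V_j$. Its inverse there, extended by zero on $\ker E$, lies in $E\mathcal AE$ by the Cayley-Hamilton theorem, and we denote it by $(EZE)^{-1}$. For regular $Z$ define

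$$\varphi(Z)=(I-E)ZE\,(EZE)^{-1}\in\mathcal W,\qquad\varphi'(Z)=(EZE)^{-1}EZ(I-E)\in\mathcal W'.$$

Then

$$ZE=(E+\varphi(Z))\,EZE,\qquad EZ=EZE\,(E+\varphi'(Z)).\tag{8}$$

In particular $Z\mathcal V_j=(I+\varphi(Z))\mathcal V_j$. Also, $Z'Z$ is regular exactly when $Z'(I+\varphi(Z))$ is, and $\varphi$ then takes the same value at both.

*Step 1: short words reach an open set.* For $Z\in\mathcal A$, define a vector field on $\mathcal W$ by

$$\zeta_Z(X)=\frac{d}{d\tau}\,\varphi\big(e^{\tau Z}(I+X)\big)\Big|_{\tau=0}=(I-E-X)\,Z\,(E+X).$$

Differentiation gives $(D\zeta_Z)\zeta_{Z'}-(D\zeta_{Z'})\zeta_Z=\zeta_{[Z,Z']}$. If $Z\in\mathcal W$, then $\zeta_Z$ is the constant field $Z$. By Lemma 4, the Lie algebra of vector fields generated by $\zeta_{E_1},\dots,\zeta_{E_N}$ contains all constant fields.

We construct submanifolds $\mathcal M_s\subseteq\mathcal W$ of dimension $s$, each of whose points is $\varphi(U)$ for a regular word $U$ of length $s$. Start with $\mathcal M_0=\{0\}$, and suppose that $s<\dim\mathcal W$. If all the $\zeta_{E_i}$ were everywhere tangent to $\mathcal M_s$, their iterated brackets would be too. So would all constant fields, which is impossible. Hence some $\zeta_{E_i}$ fails to be tangent at some $X_0\in\mathcal M_s$. The map

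$$(\tau,X)\mapsto\varphi\big(R_i(e^\tau)(I+X)\big),\qquad X\in\mathcal M_s,$$

is then an immersion at $(0,X_0)$. We take $\mathcal M_{s+1}$ to be the image of a small neighborhood of that point.

We arrive at a nonempty open set $\Omega\subseteq\mathcal W$ whose points are values of $\varphi$ at regular words of length at most $\delta$. The same argument for the transposed matrices, using the second inclusion in Lemma 4, gives such a set $\Omega'\subseteq\mathcal W'$ for $\varphi'$.

*Step 2: magnification.* Fix a regular word $U_0$ of length at most $\delta$ with $\varphi(U_0)\in\Omega$. For all small $X\in\mathcal W$, the matrix $U_0(I+X)$ is regular and $\varphi(U_0(I+X))\in\Omega$. Hence

$$(I+X)\mathcal V_j=U_0^{-1}U\mathcal V_j$$

for some word $U$ of length at most $\delta$.

Now let $X\in\mathcal W$ be arbitrary. For $v\in\mathcal V_j$ we have

$$R_j(t)(I+tX)v=t\,(I+X)v.$$

Take $t\ne0$ so small that the preceding paragraph applies to $tX$. We conclude that *every* subspace $(I+X)\mathcal V_j$ with $X\in\mathcal W$ is the image of $\mathcal V_j$ under a word of length at most $2\delta+1$.

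*Step 3: reduction to a regular matrix.* The determinant of $(E+X')AE$ on $\mathcal V_j$ is a polynomial in $X'\in\mathcal W'$. By (8), for regular $Z$ it is nonzero at $\varphi'(Z)$ exactly when $ZA$ is regular.

On the line $Z=(1-\tau)I+\tau A^{-1}$, the matrix $Z$ is regular at $\tau=0$ and $ZA$ is regular at $\tau=1$. Both are therefore regular for all but finitely many $\tau$. So the polynomial is not identically zero, and it is nonzero somewhere in $\Omega'$. This gives a word $U_1$ of length at most $\delta$ such that $U_1A$ is regular.

By Step 2,

$$U_1A\mathcal V_j=(I+\varphi(U_1A))\mathcal V_j=U_2\mathcal V_j$$

for a word $U_2$ of length at most $2\delta+1$. The word $S=U_2^{-1}U_1$ has the required properties. ∎

### 4.3. Termination and local convergence

We can now remove the error one block at a time.

**Theorem 2.** *Let $G$ be a real nonsingular matrix with $N$ identity diagonal blocks and coupling ranks $r_1,\dots,r_N$. Then $G$ has a sequential terminating schedule of length at most*

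$$3N+3\sum_{i\ne j}r_ir_j,\tag{9}$$

*where the sum is over ordered pairs.*

*Proof.* We construct sequential schedules with matrices

$$T_j=A_j(I-P_1-\dots-P_j),\qquad A_j\in\mathcal A\text{ nonsingular},$$

starting from $T_0=A_0=I$. Given $T_{j-1}$, Lemma 5 provides a word $S$ such that $Z=SA_{j-1}$ maps $\mathcal V_j$ onto itself. We append $S$ and then a unit step in block $j$, so that $T_j=(I-E_j)ST_{j-1}$. Define

$$A_j=(I-E_j)Z+P_j.$$

Since $(I-E_j)ZP_j=0$, we have $A_j(I-P_j)=(I-E_j)Z$, and $T_j$ has the stated form.

To see that $A_j$ is nonsingular, let $A_jv=0$. The vectors $(I-E_j)Zv$ and $P_jv$ lie in the complementary spaces $\ker E_j$ and $\mathcal V_j$, so both vanish. The first condition gives $Zv\in\mathcal V_j$, and hence $v\in\mathcal V_j$. The second then gives $v=0$.

Thus $T_N=0$, and the length of this schedule is at most

$$\sum_j\big(3d_j(d-d_j)+2\big)=2N+3\sum_{i\ne j}d_id_j.\tag{10}$$

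It remains to replace the block sizes by the coupling ranks. Let $\widetilde{\mathcal V}_j$ be the range of $P_j(I-G)$, and let $\widetilde{\mathcal V}=\bigoplus_j\widetilde{\mathcal V}_j$. A unit step in block $j$ places block $j$ of the error in $\widetilde{\mathcal V}_j$ and leaves the other blocks unchanged. So $N$ initial unit steps bring every error into $\widetilde{\mathcal V}$.

This space is invariant under each $P_j$. It is also invariant under $G$, because it contains the range of $I-G$. The restriction of $G$ to $\widetilde{\mathcal V}$ is nonsingular and has identity diagonal blocks of sizes $r_j$. Discarding empty blocks and applying (10) to this restriction gives (9). ∎

**Theorem 3.** *Under A.1, A.2 and C.1 there is a sequential schedule, of length $\ell$ bounded by (9), whose repetition makes (3) locally convergent to $y^*$, with*

$$\|y^{k+\ell}-y^*\|\le c\,\|y^k-y^*\|^2,\qquad k=0,\ell,2\ell,\dots$$

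*If $\nabla^2_{xx}L^*$ is block diagonal, one can take $\ell\le3N+3N(N-1)m^2$, and $\ell\le2m+3$ when $N=2$.*

*Proof.* Combine Lemma 1 with Theorems 1 and 2 and with (4). ∎

The theorem applies to every partition of the constraints that satisfies C.1, however badly (2) fails. The constant $c$ and the neighborhood of convergence do depend on the problem. Since $T$ is continuous in $G$, the same schedule gives local linear convergence for all problems whose matrix is close enough to $G$.

Negative and very long steps can be avoided if the bound on the length is given up. For any $\varepsilon>0$, every real $t$ is a finite product of numbers in $[-1-\varepsilon,1]$. By (6), there is therefore a sequential terminating schedule with all step lengths in $[0,2+\varepsilon]$. The second example in Section 2.2 shows that $\varepsilon=0$ is not possible in general.

### 4.4. Problems with complicating variables

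Blocks that are not coupled to one another can be merged without changing $\bar K$. They then share a step length and are solved in parallel.

Consider the complicating variables model of [2], with constraints $c_0(x_0)=0$ and $h_j(x_0,x_j)=0$, and assume that the objective has the form $f_0(x_0)+\sum_jf_j(x_0,x_j)$. Assign $h_j$ to block $j$. Blocks $1,\dots,N$ can be merged, and the coupling rank of block 0 is at most the dimension $n_0$ of $x_0$.

Under A.2 and C.1, Theorem 1 gives a terminating schedule of at most $2n_0+3$ parallel iterations, for any number of scenarios. Here C.1 is a real restriction, because it requires each $\nabla_{x_j}h_j$ to have full row rank.

## 5. Approximate subproblem matrices

The framework of [2] allows separable approximations other than the exact diagonal blocks. Let $\widetilde K(y)$ be block diagonal, continuous and nonsingular at $y^*$, and use it in (3) in place of $\bar K$. In this section $G=(\widetilde K^*)^{-1}K^*$.

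Termination can no longer be guaranteed, since an uncoupled diagonal block $G_{jj}$ may have nonreal eigenvalues. Convergence, however, requires only a condition on each subproblem separately.

We use one standard fact [7, Chapter III, Theorem 10]: a real Lie algebra of matrices that acts completely reducibly is the direct sum of its center and its derived algebra. The passage from a Lie algebra to products of exponentials is the usual one in control theory [8].

**Theorem 4.** *Let A.1 and A.2 hold, and let all eigenvalues of each $G_{jj}$ have positive real part. For every $\varepsilon>0$ and $\theta\in(0,1)$ there is a sequential schedule, with step lengths in $[-\varepsilon,\varepsilon]$, whose matrix satisfies $\|T\|<\theta$. Its repetition converges locally to $y^*$, with asymptotic factor at most $\theta$ per cycle.*

*Proof.* Let $\mathcal L$ be the Lie algebra generated by the matrices $E_j=P_jG$, which need no longer be idempotent. Choose a maximal chain of subspaces invariant under all the $E_j$. Each of these subspaces is invariant under $G=\sum_jE_j$, hence under $G^{-1}$, and hence under $P_j=E_jG^{-1}$.

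Let $\mathcal Q$ be a quotient of consecutive subspaces in the chain. Then $\mathcal Q=\bigoplus_jP_j\mathcal Q$, and the trace of $G$ on $\mathcal Q$ is a sum of $\dim\mathcal Q$ eigenvalues of the blocks $G_{jj}$. This trace is therefore positive.

Each $\mathcal Q$ is irreducible, so $\mathcal L$ acts completely reducibly on their direct sum. By the fact quoted above, there is $Z\in\mathcal L$ with $G-Z\in[\mathcal L,\mathcal L]$ that commutes with $\mathcal L$ on every $\mathcal Q$. By irreducibility, the minimal polynomial of $Z$ on $\mathcal Q$ is irreducible over $\mathbb R$. All eigenvalues of $Z$ on $\mathcal Q$ thus have the same real part. That real part is positive, because $Z$ and $G$ have the same trace on $\mathcal Q$. Hence $e^{-\tau Z}\to0$ as $\tau\to\infty$.

Consider the closure of the set of matrices of sequential schedules with step lengths in $[-\varepsilon,\varepsilon]$. It is closed under products, and it contains

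$$e^{\tau E_j}=\lim_{n\to\infty}(I+\tau E_j/n)^n$$

for all real $\tau$. It therefore contains the closed matrix group that these exponentials generate. The Lie algebra of that group contains $\mathcal L$, so the group contains every $e^{-\tau Z}$. Taking $\tau$ large gives a schedule with $\|T\|<\theta$.

Local convergence follows as in Lemma 1, with a remainder $o(\|y-y^*\|)$. ∎

The hypothesis holds in particular if $\rho(I-G_{jj})<1$ for each $j$. In other words, it is enough that each subproblem satisfy (2) in isolation.

## 6. Conclusions

Condition (2) is tied to the use of unit steps. If the KKT matrix and the subproblem matrices are nonsingular, one real step length per subproblem and iteration is enough to recover the Newton direction exactly. No Krylov basis is stored and the subproblems are unchanged. The number of steps is bounded in terms of the number of subproblems and their coupling ranks.

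Two questions remain open. The first is the length of the shortest terminating schedule. For two subproblems we have determined it to within two steps. For a fixed $N\ge3$ and a block diagonal Hessian, our upper bound is quadratic in $m$, while our only lower bound is the linear one from Section 3.

The second is how to find good schedules. Ours depend on the full coupling matrix, and we have bounded neither the cost of computing them nor the growth of intermediate errors. We make no claim that they compete with GMRES in practice.
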